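# One Regressor for Every Threshold: Optimal Repair under Equalized Odds and Related Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a single regressor can be both fair and optimal at every decision threshold. Kwegyir-Aggrey et al. showed that the threshold-averaged disparity is convex along their one-parameter *geometric repair*. This locates the fairest member of that family, which may still be unfair. We replace this guarantee by optimality among all regressors. For two groups, and any simultaneous tolerances on the gaps in positive rate, true positive rate and false positive rate, we construct one regressor whose classifier at each threshold $\tau$ is a Bayes-optimal fair classifier for the cost parameter $\tau$. For three or more groups, we prove that such a regressor always exists if and only if some tolerance is zero or at most one metric is constrained. For the averaged disparity in any one metric, we give a closed-form repair path on which the disparity is convex, reaches zero, and traces the full Pareto frontier against squared risk. We also give a polynomial-time algorithm with finite-sample guarantees at all thresholds.

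## 1 Introduction

A risk score is often built before anyone knows where it will be thresholded. The threshold reflects the relative cost of the two kinds of error, and that cost varies between users and over time. Optimal fair classifiers are well understood for a fixed cost [9, 20], but they must be recomputed when the cost changes. The recomputed classifiers need not come from a common score, so raising the bar could admit someone who had been rejected.

For exact Demographic Parity this difficulty disappears, because thresholding the Wasserstein-barycenter regressor [4, 13] is optimal for every cost [8]. For Equal Opportunity and Equalized Odds, Kwegyir-Aggrey et al. [12] search the segment $f_\lambda=(1-\lambda)f+\lambda f^*$ between the original regressor $f$ and the barycenter regressor $f^*$. Their main theorem says that the averaged disparity is convex in $\lambda$. It does not say that the minimum is small, or that the minimizer is accurate among equally fair regressors. This leaves a question: *when does one regressor deliver the best fair classifier at all thresholds at once?*

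**Our Work.** We project the set of fair operating points onto each group and show that optimal points lie on the upper boundaries of these projections. This leads to four results.

**(1)** For two groups, the setting of [12], a regressor that is optimal at every threshold exists for every distribution, every combination of the three metrics and all tolerances (Theorem 4.1).

**(2)** For more groups, the same theorem determines exactly which tolerances guarantee such a regressor. Exact Equalized Odds does, and approximate Equalized Odds with two tolerances in $(0,1)$ does not.

**(3)** For each averaged disparity of [12], we give an explicit path that keeps their convexity property, ends at exact parity, and is Pareto optimal among all regressors (Theorem 4.2).

**(4)** We turn (1) into a polynomial-time algorithm whose error is $O(n_*^{-1/2})$ uniformly in the threshold, where $n_*$ is the smallest group–label sample size (Theorem 5.1).

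## 2 Background

Let $X$ be a feature, $G$ one of $k\ge2$ groups, and $Y\in\{0,1\}$ a label. When $k=2$ the groups are called $a$ and $b$. Put
$$\pi_{gi}=\Pr[G=g,Y=i],\qquad \rho_g=\pi_{g0}+\pi_{g1},\qquad p_g=\pi_{g1}/\rho_g ,$$
and assume that every $\pi_{gi}$ is positive. As in [12], let $f=\Pr[Y=1\mid X,G]$.

A *regressor* is a measurable function $h(X,G,\xi)\in[0,1]$, where $\xi$ is an independent uniform seed on $[0,1]$. A *classifier* is an acceptance probability $\phi(X,G)\in[0,1]$. If only a learned score is available, take $X$ to be that score. Then "all regressors" means all post-processings of it.

The following weaker form of the standing assumption of [12] is used only where stated.

**Assumption 2.1.** Within each group, the law of $f$ has no atoms.

### 2.1 ROC Regions and Their Frontiers

The *operating point* of a classifier in group $g$ is $r_g=(x_g,y_g)$, its false and true positive rates there. We write $r=(r_g)_g$, and $Z_g$ for the set of all operating points available in group $g$.

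**Definition 2.1 (Region, frontier).** A *region* is a compact convex set $W\subseteq[0,1]^2$ containing $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. For $t\in[0,1]$ put
$$j_W(t)=\max\{j:(t-j,t+j)\in W\},\qquad c_W(t)=\big(t-j_W(t),\,t+j_W(t)\big).$$
The curve $c_W([0,1])$ is the *frontier* of $W$.

By Neyman–Pearson theory [14, §3.2], $Z_g$ is a region and its frontier is attained by randomized thresholds on $f$. Explicitly, let $\bar\mu$ be the average of the two class-conditional laws of $f$ in group $g$. Set $\phi_0\equiv0$, $\phi_1\equiv1$, and for $0<t<1$
$$\phi_t(s)=\Pr_\xi\big[\bar\mu((s,1])+\xi\,\bar\mu(\{s\})\le t\big].\tag{1}$$
Then $\phi_t(s)$ is nondecreasing in both $t$ and $s$, and $\phi_t(f)$ has operating point $c_{Z_g}(t)$.

## 3 An Operating-Point View of Fairness

Let $\Gamma$ consist of the false positive rate, the positive rate and the true positive rate, ordered as $\mathrm{FPR}\prec\mathrm{PR}\prec\mathrm{TPR}$. Each is linear in the operating point:
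$$\gamma_g(x,y)=(1-\theta_{\gamma,g})\,x+\theta_{\gamma,g}\,y,\qquad \theta_{\mathrm{FPR},g}=0<\theta_{\mathrm{PR},g}=p_g<\theta_{\mathrm{TPR},g}=1 .$$
The *gap* in $\gamma$ is $\Delta_\gamma(r)=\max_g\gamma_g(r_g)-\min_g\gamma_g(r_g)$. Let $r(\tau;h)$ denote the operating points of $\mathbb 1\{h\ge\tau\}$, and define
$$\mathcal U_\gamma(h)=\int_0^1\Delta_\gamma(r(\tau;h))\,d\tau,\qquad \mathcal M_\gamma(h)=\sup_{\tau\in[0,1]}\Delta_\gamma(r(\tau;h)).$$
For two groups, these are the Distributional Parity and Worst Case measures of [12]. Rates are left-continuous in $\tau$, so the two measures vanish together.

For $k=2$, let $P_g^\gamma$ denote conditioning on $G=g$, and also on $Y=1$ for TPR or on $Y=0$ for FPR. Let $Q_g$ and $q_g$ be the quantile functions of $h$ and $f$ under $P^\gamma_g$. The area between two distribution functions equals the area between their inverses, so
$$\mathcal U_\gamma(h)=\int_0^1|Q_a(u)-Q_b(u)|\,du.\tag{2}$$
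If $h=H_G(f)$ with each $H_g$ nondecreasing, then $Q_g=H_g\circ q_g$ almost everywhere, and (2) is jointly convex in $(H_a,H_b)$. Restricting to a segment recovers the convexity theorem of [12].

### 3.1 Universally Optimal Post-Processing

The cost associated with threshold $\tau$ is
$$L_\tau(r)=\sum_g\big[\tau\,\pi_{g0}\,x_g+(1-\tau)\,\pi_{g1}(1-y_g)\big].$$
Without constraints it is minimized by $\mathbb 1\{f\ge\tau\}$. Given tolerances $\varepsilon\in[0,1]^\Gamma$, the *$\varepsilon$-fair* classifiers are those with operating points in
$$K=\Big\{r\in\prod_gZ_g:\ \Delta_\gamma(r)\le\varepsilon_\gamma\ \text{ for all }\gamma\in\Gamma\Big\}.$$
A tolerance of $1$ leaves its metric unconstrained.

**Definition 3.1 (Universal regressor).** A regressor $h$ is *$\varepsilon$-universal* if, for every $\tau\in[0,1]$, the point $r(\tau;h)$ belongs to $K$ and minimizes $L_\tau$ over $K$.

So $h$ must match, at each threshold, a fair classifier designed for that threshold alone. This makes it optimal for many losses at once. For a measure $\nu$ on $[0,1]$, put $\mathcal R_\nu(h)=\int L_\tau(r(\tau;h))\,\nu(d\tau)$, which is Schervish's representation of proper losses [18]. The choice $\nu=2\,d\tau$ gives $\mathbb E(Y-h)^2$, and $\nu=d\tau/(\tau(1-\tau))$ gives the log loss.

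**Proposition 3.1.** *Let $h$ be $\varepsilon$-universal. Then $\mathcal U_\gamma(h)\le\mathcal M_\gamma(h)\le\varepsilon_\gamma$ for all $\gamma$. For every $\nu$, $h$ minimizes $\mathcal R_\nu$ among regressors satisfying $\mathcal M_\gamma\le\varepsilon_\gamma$ for all $\gamma$. Moreover, $\mathbb E[Y\mid h]=h$.*

## 4 Attaining Distributional Parity with Frontier Repair

Our main result characterizes when universal regressors exist. Proofs are in Appendix B.

**Theorem 4.1.** *Fix $k\ge2$ and $\varepsilon\in[0,1]^\Gamma$. An $\varepsilon$-universal regressor exists for every distribution with $k$ groups if and only if at least one of the following holds:*

* *(a) $k=2$;*
* *(b) $\varepsilon_\gamma=0$ for some $\gamma$;*
* *(c) $\varepsilon_\gamma<1$ for at most one $\gamma$.*

*In these cases it can be taken of the form $H_G(f,\xi)$, nondecreasing in $f$ for each group and seed. Under Assumption 2.1 it can alternatively be taken to be a deterministic function of $(f,G)$.*

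Two consequences compare directly with [12]. Taking $\varepsilon_{\rm FPR}=\varepsilon_{\rm TPR}=0$ and $\varepsilon_{\rm PR}=1$ gives $\mathcal U_{\rm FPR}+\mathcal U_{\rm TPR}=0$ at the least possible loss. Taking $k=2$ and $\varepsilon_\gamma=\mathcal M_\gamma(f_\lambda)$ gives a regressor that is no worse than the geometric repair $f_\lambda$ in any of the three worst-case gaps, or in cost at any threshold.

### 4.1 Defining Frontier Repair

Let $K_g\subseteq Z_g$ be the projection of $K$ onto group $g$. It is a region, because $K$ is compact and convex and contains the operating points of the two constant classifiers.

**Definition 4.1 (Frontier repair).** For $\tau\in(0,1]$, let $r(\tau)$ be a left-continuous choice of minimizer of $L_\tau$ over $K$, and let $r_g(0)=\mathbf 1$. Put $t_g(\tau)=(x_g(\tau)+y_g(\tau))/2$. Let $T_g\in[0,1]$ be a statistic such that $\mathbb 1\{T_g\le t\}$ has operating point $c_{K_g}(t)$ in group $g$, for every $t$. The *frontier repair* of $f$ is
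$$h=\max\{\tau\in[0,1]:\ T_G\le t_G(\tau)\}.\tag{3}$$

### 4.2 How the Projections Enable Frontier Repair

Three facts make this definition work. An optimal $r_g$ can lie in the interior of $Z_g$, since fairness may force one group off its ROC curve. The first fact is that it cannot lie in the interior of $K_g$.

**Proposition 4.1.** *Assume (a), (b) or (c). If $0<\tau<1$ and $r$ minimizes $L_\tau$ over $K$, then every $r_g$ lies on the frontier of $K_g$.*

These frontiers do not depend on $\tau$. Each group therefore chooses from a fixed totally ordered set, which gives monotonicity.

**Proposition 4.2.** *Assume (a), (b) or (c). If $0<\tau<\tau'<1$, and $r,r'$ minimize $L_\tau,L_{\tau'}$ over $K$, then $r'\le r$ coordinatewise.*

Ordered operating points do not in general come from nested classifiers. This is what fails outside (a)–(c). Points on the frontier of a subregion, however, always do.

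**Proposition 4.3.** *Let $W\subseteq Z_g$ be a region. There is a statistic $T(f,\xi)\in[0,1]$, nonincreasing in $f$, such that $\mathbb 1\{T\le t\}$ has operating point $c_W(t)$ in group $g$ for every $t\in[0,1]$. Under Assumption 2.1, the same operating points are obtained from some function of $f$ alone, not necessarily monotone.*

### 4.3 The Optimal Trade-off for the Averaged Gap

We now constrain $\mathcal U_\gamma$ itself. Let $k=2$, adopt Assumption 2.1, and fix $\gamma$. We measure risk by $\mathcal R(h)=\mathbb E(h-f)^2$, which differs from $\mathbb E(Y-h)^2$ by a constant. Put
$$\omega_g(s)=\frac1{\rho_g}\ \ (\mathrm{PR}),\qquad \omega_g(s)=\frac{s}{\pi_{g1}}\ \ (\mathrm{TPR}),\qquad \omega_g(s)=\frac{1-s}{\pi_{g0}}\ \ (\mathrm{FPR}).$$
Let $F_g$ and $q_g$ be the distribution and quantile functions of $f$ under $P_g^\gamma$. On $(0,1)$ define
$$w_g=\omega_g\circ q_g,\qquad z=\frac{w_b\,q_a+w_a\,q_b}{w_a+w_b}.$$
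For PR, $z=\rho_aq_a+\rho_bq_b$ is the usual barycenter. For the other two metrics it is given by a harmonic mean:
$$z=\frac{\pi_{a1}+\pi_{b1}}{\pi_{a1}/q_a+\pi_{b1}/q_b}\ \ (\mathrm{TPR}),\qquad 1-z=\frac{\pi_{a0}+\pi_{b0}}{\pi_{a0}/(1-q_a)+\pi_{b0}/(1-q_b)}\ \ (\mathrm{FPR}).\tag{4}$$

**Definition 4.2 (Clipped repair).** For $\lambda\in[0,1]$, let
$$h_\lambda=\operatorname{median}\big\{f-\lambda\,\omega_G(f),\ \ z(F_G(f)),\ \ f+\lambda\,\omega_G(f)\big\}.$$

**Theorem 4.2.** *For each $\gamma\in\Gamma$,*
$$\mathcal U_\gamma(h_\lambda)=\int_0^1\big(|q_a-q_b|-\lambda(w_a+w_b)\big)_+\,du .$$
*This function of $\lambda$ is continuous, convex and nonincreasing. It equals $\mathcal U_\gamma(f)$ at $\lambda=0$ and vanishes at $\lambda=1$. Moreover, $h_\lambda$ minimizes $\mathcal R+2\lambda\,\mathcal U_\gamma$ over all regressors.*

*Consequently, every $h_\lambda$ is Pareto optimal for $(\mathcal R,\mathcal U_\gamma)$, and for every $c\ge0$ some $h_\lambda$ minimizes $\mathcal R$ subject to $\mathcal U_\gamma\le c$.*

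## 5 A Post-Processing Algorithm for Frontier Repair

Let $k=2$, and let $\tilde f(X,G)\in[0,1]$ be a fixed learned score, not necessarily calibrated. We observe $n$ independent labeled examples. Let $n_*$ be the smallest of the four group–label counts. For a failure probability $\beta\in(0,1)$, put
$$\kappa=\sqrt{\log(20/\beta)/(2n_*)}.$$
The guarantee below is read as vacuous if $n_*=0$. Call a classifier *monotone* if it is a nondecreasing function of $\tilde f$ within each group.

**Algorithm 1 (Empirical frontier repair).**

1. Let $\hat Z_g$ be the convex hull of the empirical operating points of the rules $\mathbb 1\{\tilde f\ge s\}$, $s\in\mathbb R$. Choose one such rule for each frontier vertex, using the constant rules for $\mathbf 0$ and $\mathbf 1$. Realize $c_{\hat Z_g}(t)$ by the mixture $\phi_{g,t}$ of the rules at the two adjacent vertices.
2. Form $\hat K$ from the $\hat Z_g$, the empirical frequencies, and the tolerances $\min(1,\varepsilon_\gamma+4\kappa)$. Compute its projections $\hat K_g$.
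3. Compute a left-continuous step function $\hat r(\tau)$ minimizing the empirical cost over $\hat K$, with $\hat r_g(0)=\mathbf 1$.
4. Apply Lemma A.2 to $\hat K_g\subseteq\hat Z_g$, on the grid formed by $0$, $1$ and the values $(\hat x_g(\tau)+\hat y_g(\tau))/2$. This gives nested rules $\Phi_{g,\tau}$ with empirical operating points $\hat r_g(\tau)$.
5. Output $\hat h=\max\{\tau:\xi\le\Phi_{G,\tau}(\tilde f)\}$.

**Theorem 5.1.** *Algorithm 1 uses a number of arithmetic operations polynomial in $n$. With probability at least $1-\beta$, we have $\mathcal M_\gamma(\hat h)\le\varepsilon_\gamma+8\kappa$ for every $\gamma$, and*
$$L_\tau(r(\tau;\hat h))\le L_\tau(r)+6\kappa$$
*for every $\tau$ and the operating points $r$ of every monotone $\varepsilon$-fair classifier. If $f$ is a nondecreasing function of $\tilde f$ within each group, the inequality holds for all $r\in K$.*

## 6 A Worked Example

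We illustrate the difference from geometric repair on an instance that can be solved exactly.

**Distribution.** Take two groups of equal size. Let $f$ be uniform on $[0,1]$ in group $a$ and uniform on $[\frac14,\frac34]$ in group $b$. Both base rates are $\frac12$. Direct integration gives $j_{Z_a}(t)=t(1-t)$ and $j_{Z_b}(t)=t(1-t)/2$.

**Baseline.** In each group, $f_\lambda$ is an increasing affine function of $f$ that fixes $\frac12$. At $\tau=\frac12$ its operating points are therefore $(\frac14,\frac34)$ and $(\frac38,\frac58)$, for every $\lambda$. Both the TPR gap and the FPR gap equal $\frac18$ there. By continuity in $\tau$, neither $\mathcal U_{\rm TPR}(f_\lambda)$ nor $\mathcal U_{\rm FPR}(f_\lambda)$ ever vanishes.

The two frontiers meet only at their endpoints. So any deterministic order-preserving repair with Equalized Odds at all thresholds is almost surely constant. In particular, the monotone and deterministic forms in Theorem 4.1 cannot always be had together.

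**Results.** Keep $h=f$ in group $b$. In group $a$, let $h=f+\frac14$ if $f<\frac12$, and $h=f-\frac14$ otherwise. In both groups $h$ is uniform on $[\frac14,\frac34]$, and $\Pr[Y=1\mid h,G]=h$. Hence Equalized Odds holds at every threshold.

Any classifier with Equalized Odds has a common operating point in $Z_b$. The base rates agree, so the best such point at cost $\tau$ is that of $\mathbb 1\{f\ge\tau\}$ in group $b$. Thus $h$ is universal for exact Equalized Odds.

## 7 Discussion and Related Work

For two groups, requiring the fair classifiers at all thresholds to come from one score costs nothing. For more groups, Theorem 4.1 says exactly when this remains true for all distributions. Our risks are losses against the label, whereas [12] use the $\ell_1$ distance to $f$. We do not determine the trade-off for a positive budget on a *sum* of averaged gaps.

Our starting point is [12], which builds on the repair of Feldman et al. [7]. The closest optimality result is that of Gaucher, Schreuder and Chzhen [8], who obtain a universal regressor for exact Demographic Parity. Related Blackwell-dominance results under exact independence appear in [10]. Divol and Gaucher [6] identify nestedness as the link between fair classification and fair regression, for group-blind Demographic Parity, and use a formula like (3).

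For relaxed Demographic Parity, Chzhen and Schreuder [5] solve the $\mathcal W_2$ trade-off, and Wang, Zhang and Wong [21] give two-group closed forms under $\mathcal W_1$, $\mathcal W_2$ and $\mathcal W_\infty$ constraints. The PR case of Theorem 4.2 is their $\mathcal W_1$ solution. Our contribution in that theorem is the TPR and FPR cases.

The use of ROC regions is due to Hardt, Price and Srebro [9]. Optimal fair classifiers for one cost at a time are characterized in [2, 3, 9, 20]. Across all thresholds, Kallus and Zhou [11] equalize TPR by quantile matching, and Nandy et al. [16] obtain Equalized Odds by a linear program over binned scores. FROC [22] bounds the distance between ROC curves and is AUC-optimal under additional conditions.

The exact Equalized Odds case of Theorem 4.1, with randomization, can also be assembled from [9] and Blackwell's comparison of dichotomies [1]. To our knowledge, universality under several simultaneous positive tolerances and the classification for $k\ge3$ are new.

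We also borrow three tools. Proposition 4.2 is Topkis's lattice argument [19], made applicable by Proposition 4.1. The randomized part of Proposition 4.3 is a monotone form of Blackwell's theorem, for which we claim no novelty. We prove it with a Skorokhod-type stopped walk because Algorithm 1 needs the construction. Its deterministic part rests on a theorem of Nutz, Wang and Zhang [17].

## References

[1] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[2] W. Chen, Y. Klochkov, Y. Liu. Post-hoc bias scoring is optimal for fair classification. ICLR, 2024.

[3] E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Leveraging labeled and unlabeled data for consistent fair binary classification. NeurIPS, 2019.

[4] E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Fair regression with Wasserstein barycenters. NeurIPS, 2020.

[5] E. Chzhen, N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.*, 2022.

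[6] V. Divol, S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.

[7] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, S. Venkatasubramanian. Certifying and removing disparate impact. KDD, 2015.

[8] S. Gaucher, N. Schreuder, E. Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. AISTATS, 2023.

[9] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

[10] K. He, F. Sandomirskiy, O. Tamuz. Private private information. arXiv:2112.14356.

[11] N. Kallus, A. Zhou. The fairness of risk scores beyond classification: bipartite ranking and the xAUC metric. NeurIPS, 2019.

[12] K. Kwegyir-Aggrey, A. F. Cooper, J. Dai, J. P. Dickerson, K. Hines, S. Venkatasubramanian. Repairing regressors for fair binary classification at any decision threshold. arXiv:2203.07490.

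[13] T. Le Gouic, J.-M. Loubes, P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720.

[14] E. Lehmann, J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[16] P. Nandy, C. DiCiccio, D. Venugopalan, H. Logan, K. Basu, N. El Karoui. Achieving fairness via post-processing in web-scale recommender systems. FAccT, 2022.

[17] M. Nutz, R. Wang, Z. Zhang. Martingale transports and Monge maps. arXiv:2209.14432.

[18] M. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 1989.

[19] D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.

[20] X. Zeng, K. Jiang, G. Cheng, E. Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.

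[21] W. Wang, X. Zhang, R. K. W. Wong. Fair regression under approximate demographic parity. arXiv:2610.25796.

[22] A. R. Vummintala, S. Das, S. Gujar. FROC: building fair ROC from a trained classifier. arXiv:2412.14724.

## Appendix A: Additional Background on Regions

### A.1 Improving Directions

For $\theta\in[0,1]$ put $e(\theta)=(-\theta,1-\theta)$. We use three elementary facts.

* **(F1)** We have $\gamma_g(e(\theta))=\theta_{\gamma,g}-\theta$. For $0<\tau<1$, moving any $r_g$ in direction $e(\theta)$ strictly lowers $L_\tau$.
* **(F2)** If $\gamma\prec\delta$ and $d=(d_x,d_y)$ satisfies $\gamma_g(d)<0<\delta_g(d)$, then $d_x<0<d_y$. Indeed, the affine map $\theta\mapsto(1-\theta)d_x+\theta d_y$ is then increasing and changes sign in $(0,1)$.
* **(F3)** If two vectors in $\mathbb R^k$ each have range (maximum minus minimum) at most $c$, then so do their coordinatewise maximum and minimum.

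**Lemma A.1.** *Let $W$ be a region.*

*(i) The function $j_W$ is concave and 1-Lipschitz, and vanishes at $0$ and $1$. The frontier is compact and totally ordered coordinatewise.*

*(ii) If $r\in W$ is not on the frontier, then for each $\theta\in[0,1]$ we have $r+\eta\,e(\theta)\in W$ for all small $\eta>0$.*

*Proof.* (i) Concavity follows from convexity of $W$. Since $0\le j_W(t)\le\min(t,1-t)$, all chord slopes lie in $[-1,1]$. So both coordinates of $c_W$ are continuous and nondecreasing.

(ii) Write $r=(x,y)$. The vector $c_W(\frac{x+y}2)-r$ is a positive multiple of $(-1,1)$, so $x>0$ and $y<1$. The feasible directions at $r$ form a convex cone containing $(-1,1)$, $-r$ and $\mathbf 1-r$. This cone therefore contains
$$-r+y(-1,1)=(-x-y,\,0)\quad\text{and}\quad\mathbf 1-r+(1-x)(-1,1)=(0,\,2-x-y).$$
These are positive multiples of $e(1)$ and $e(0)$, which generate every $e(\theta)$. ∎

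### A.2 Nested Mixtures of Threshold Rules

**Lemma A.2.** *Fix two class-conditional laws of a score, and regions $W\subseteq Z$. Suppose that $\phi_t(s)\in[0,1]$ is nondecreasing in $t$ and $s$, and that $\phi_t$ has operating point $c_Z(t)$. For any grid $0=t_0<\dots<t_N=1$, there are mixtures $\Phi_0,\dots,\Phi_N$ of the rules $\phi_{t_l}$ such that $\Phi_i$ has operating point $c_W(t_i)$ and*
$$\phi_0=\Phi_0\le\Phi_1\le\dots\le\Phi_N=\phi_1 .$$

*Proof.* Write $j_i=j_W(t_i)$ and $J_i=j_Z(t_i)$. For a vector $v$ and $0<i<N$, let
$$\bar v_i=\frac{(t_{i+1}-t_i)\,v_{i-1}+(t_i-t_{i-1})\,v_{i+1}}{t_{i+1}-t_{i-1}} .$$
Concavity and inclusion give $\bar j_i\le j_i\le J_i$. Choose $\alpha_i\in[0,1]$ with $j_i=\alpha_iJ_i+(1-\alpha_i)\bar j_i$.

Consider a walk on $\{0,\dots,N\}$ that always stops at $0$ and at $N$. At any other $i$ it stops with probability $\alpha_i$, and otherwise moves to a neighbor with the weights defining $\bar v_i$. It stops almost surely. Let $A_{il}$ be the probability that the walk started at $i$ stops at $l$. For any vector $b$, the system
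$$v_0=b_0,\qquad v_N=b_N,\qquad v_i=\alpha_ib_i+(1-\alpha_i)\bar v_i\quad(0<i<N)\tag{5}$$
has the unique solution $v=Ab$, as one sees by iterating it.

Substituting into (5) shows that $At=t$ and $AJ=j$. Thus $\Phi_i=\sum_lA_{il}\phi_{t_l}$ has operating point $(t_i-j_i,\,t_i+j_i)$.

For the ordering, fix $1\le l\le N$, let $b_i=\mathbb 1\{i\ge l\}$, and put $v=v^{(l)}=Ab$. Then $0\le v\le1$, $v_0=0$ and $v_N=1$. By (5), $v_i\le\bar v_i$ for $0<i<l$, and $v_i\ge\bar v_i$ for $l\le i<N$. The slopes $s_i=(v_i-v_{i-1})/(t_i-t_{i-1})$ therefore satisfy
$$0\le s_1\le\dots\le s_l\quad\text{and}\quad s_l\ge\dots\ge s_N\ge0 .$$
So $v_i^{(l)}$ is nondecreasing in $i$. Hence so is $\Phi_i=\phi_0+\sum_{l=1}^Nv^{(l)}_i(\phi_{t_l}-\phi_{t_{l-1}})$. ∎

## Appendix B: Proofs

Put
$$m(r)=\sum_g(\pi_{g0}x_g+\pi_{g1}y_g),\qquad u_\tau(r)=\sum_g\pi_{g1}y_g-\tau\,m(r).$$
Here $m$ is the overall acceptance rate. Since $L_\tau=(1-\tau)\Pr[Y=1]-u_\tau$, minimizing $L_\tau$ is the same as maximizing the linear function $u_\tau$.

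### B.1 Proof of Proposition 3.1

The bounds hold because $r(\tau;h)\in K$. Any competitor $h'$ also has $r(\tau;h')\in K$ for every $\tau$. Hence $L_\tau(r(\tau;h))\le L_\tau(r(\tau;h'))$, and we integrate against $\nu$.

The function $u^*(\tau)=\max_Ku_\tau$ is convex and Lipschitz, with $u^*(1)=0$. At $\tau$ it has the subgradient $-m(r(\tau;h))=-\Pr[h\ge\tau]$. Therefore
$$\mathbb E\big[(Y-\tau)\mathbb 1\{h\ge\tau\}\big]=u^*(\tau)=\int_\tau^1\Pr[h\ge s]\,ds=\mathbb E\big[(h-\tau)\mathbb 1\{h\ge\tau\}\big].$$
So $\mathbb E[(Y-h)\mathbb 1\{h\ge\tau\}]=0$ for all $\tau$, which gives $\mathbb E[Y\mid h]=h$. ∎

### B.2 Proof of Proposition 4.1

This proof and the next use only that the $Z_g$ are regions and the $\pi_{gi}$ are positive.

Suppose that for some group, call it $a$, the point $r_a$ is not on the frontier of $K_a$. By Lemma A.1(ii),
$$r_a+\eta\,e(\theta)\in K_a\subseteq Z_a\qquad\text{for each }\theta\in[0,1]\text{ and all small }\eta>0.\tag{6}$$
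In each case we find a point of $K$ with lower cost.

*Case (c).* Choose $\gamma$ so that the other two metrics are unconstrained. Move $r_a$ alone in direction $e(\theta_{\gamma,a})$. By (6) and (F1), this stays in $K$ and lowers the cost.

*Case (b).* Let $\varepsilon_\gamma=0$. By (6), there is $r'\in K$ with $r'_a=r_a+\eta\,e(\theta_{\gamma,a})$ and $\eta>0$. For every $g$,
$$\gamma_g(r'_g)=\gamma_a(r'_a)=\gamma_a(r_a)=\gamma_g(r_g).$$
Hence $r'_g=r_g+\eta_g\,e(\theta_{\gamma,g})$ for some real $\eta_g$. Let $r''_g=r'_g$ if $\eta_g>0$, and $r''_g=r_g$ otherwise. Then $r''_g\in Z_g$.

By (F1), $\delta_g(r''_g)$ is the maximum of $\delta_g(r_g)$ and $\delta_g(r'_g)$ for all $g$ when $\delta\succeq\gamma$. It is their minimum for all $g$ when $\delta\prec\gamma$. So $r''\in K$ by (F3). Its cost is strictly lower than that of $r$, because $\eta_a>0$.

*Case (a).* Call a metric $\gamma$ *high* if $\gamma_a(r_a)-\gamma_b(r_b)=\varepsilon_\gamma$, and *low* if this difference equals $-\varepsilon_\gamma$.

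Take any $\sigma\in\Gamma$ and move $r_a$ alone in direction $e(\theta_{\sigma,a})$. Small moves stay in $Z_a$ and lower the cost, so they must violate a constraint that is tight at $r$. In group $a$, the move fixes $\sigma$, raises the metrics above $\sigma$, and lowers those below it. Thus:

> For every $\sigma\in\Gamma$, there is a high metric $\succ\sigma$ or a low metric $\prec\sigma$.

Taking $\sigma=\mathrm{FPR}$ shows that a high metric exists. Let $\delta$ be the largest one. Taking $\sigma=\delta$ then gives a low metric $\gamma\prec\delta$.

Choose $\theta$ strictly between $\theta_{\gamma,a}$ and $\theta_{\delta,a}$. By (6), there is $r'\in K$ with $r'_a=r_a+\eta\,e(\theta)$ and $\eta>0$. Put $d=r'-r$. Since $\gamma$ is low, $\delta$ is high and $r'$ is feasible,
$$\gamma_b(d_b)\le\gamma_a(d_a)<0<\delta_a(d_a)\le\delta_b(d_b).$$
By (F2), $d_b$ lowers the false positive rate and raises the true positive rate of group $b$. Both groups thus have strictly lower cost at $r'$, a contradiction. ∎

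### B.3 Proof of Proposition 4.2

By Proposition 4.1 and Lemma A.1(i), $r_g$ and $r'_g$ are comparable for each $g$. So the coordinatewise maximum $r\vee r'$ and minimum $r\wedge r'$ have their $g$-th components in $\{r_g,r'_g\}\subseteq Z_g$. Each $\gamma_g$ is nondecreasing, so
$$\gamma_g\big((r\vee r')_g\big)=\max\{\gamma_g(r_g),\gamma_g(r'_g)\},$$
and likewise for the minimum. By (F3), both $r\vee r'$ and $r\wedge r'$ lie in $K$.

Let $d=(r\vee r')-r=r'-(r\wedge r')\ge0$. Optimality of $r$ and $r'$ gives $u_\tau(d)\le0\le u_{\tau'}(d)$. Subtracting yields $(\tau'-\tau)\,m(d)\le0$. All coefficients of $m$ are positive, so $d=0$. ∎

### B.4 Proof of Proposition 4.3

We work conditionally on $G=g$.

*The monotone statistic.* Apply Lemma A.2 to the rules (1) on successively finer dyadic grids. Every resulting rule is a nondecreasing function from $[0,1]$ to $[0,1]$. By Helly's selection theorem and a diagonal argument, along a subsequence of grids the rule at each dyadic $t$ converges pointwise to a limit $\Phi_t$.

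The limits are nondecreasing in $t$ and in the score, and the limit at $t=1$ is identically $1$. By dominated convergence, $\Phi_t$ has operating point $c_W(t)$. Define
$$T=\inf\{t\in[0,1]\text{ dyadic}:\ \xi\le\Phi_t(f)\}.$$
This is nonincreasing in $f$. For dyadic $t',t''$ with $t'\le t<t''$,
$$\{\xi\le\Phi_{t'}(f)\}\subseteq\{T\le t\}\subseteq\{\xi\le\Phi_{t''}(f)\}.$$
Continuity of $c_W$ gives the required operating point for $t<1$. The case $t=1$ is trivial.

*Removing the seed.* We use the following result [17, Theorem 2.1]. If an integrable real random variable $V$ has an atomless law that dominates a law $\mu$ in convex order, then there is a Borel function $\psi$ with $\psi(V)\sim\mu$ and $\mathbb E[V\mid\psi(V)]=\psi(V)$.

The statistic $T$ has density $1-j'_W$ given $Y=0$, and $1+j'_W$ given $Y=1$, where $j'_W$ is the right derivative. So $T$ has a positive marginal density on $(0,1)$, and $\mathbb E[Y\mid T]=\zeta(T)$ with
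$$\zeta=\frac{p_g(1+j_W')}{p_g(1+j_W')+(1-p_g)(1-j_W')}.$$
The function $\zeta$ is nonincreasing. Hence each nonempty level set $\{\zeta=\ell\}$ is an interval, and it is a single point unless $\ell$ is an atom of $\zeta(T)$.

Since $\mathbb E[Y\mid f,\xi]=f$, we have $\zeta(T)=\mathbb E[f\mid T]$. By Jensen's inequality, $f$ dominates $\zeta(T)$ in convex order. The cited theorem gives $S=\psi(f)$ with the law of $\zeta(T)$ and with $\mathbb E[f\mid S]=S$.

We next split the atoms of $S$ without revealing more about $Y$. Fix an atom $\ell$, and let $\mu$ be the law of $f$ given $S=\ell$. It is atomless with mean $\ell$. The measures $\mu_\pm(ds)=(s-\ell)_\pm\,\mu(ds)$ are therefore atomless and have the same mass $M>0$. Put
$$\varphi(s)=\mu_+([0,s])/M\quad(s>\ell),\qquad \varphi(s)=\mu_-([0,s])/M\quad(s\le\ell).$$
The map $\varphi$ sends both $\mu_+$ and $\mu_-$ to $M$ times Lebesgue measure on $[0,1]$. It follows that $\mathbb E[f-\ell\mid\varphi(f),S=\ell]=0$. Also $\mu\ll\mu_++\mu_-$, so $\varphi(f)$ is atomless given $S=\ell$.

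On $\{S=\ell\}$, let $U$ be the probability integral transform of $\varphi(f)$ under this conditional law. Do this for each of the countably many atoms, and put $U=\frac12$ elsewhere. Then $U$ is a function of $f$, it is uniform given each atom of $S$, and $\mathbb E[f\mid S,U]=S$.

If $S$ is an atom $\ell$, let $T'$ be the $U$-quantile of the law of $T$ given $\zeta(T)=\ell$. Otherwise let $T'$ be the unique point with $\zeta(T')=S$, which exists almost surely. Then $T'$ has the law of $T$, it is a function of $(S,U)$, and $\zeta(T')=S$ almost surely. Hence
$$\mathbb E[Y\mid T']=\mathbb E[f\mid T']=\mathbb E[S\mid T']=\zeta(T').$$
So $(T',Y)$ and $(T,Y)$ have the same law, and $T'$ is a function of $f$ alone. ∎

### B.5 Proof of Theorem 4.1

**Sufficiency.** Choose a minimizer of $L_\tau$ over $K$ for each $\tau\in(0,1)$. By Proposition 4.2, this choice is nonincreasing in $\tau$. For $\tau\in(0,1]$, let $r(\tau)$ be its left limit at $\tau$. Then $r(\tau)$ is nonincreasing and left-continuous. It minimizes $L_\tau$ by continuity. Each $r_g(\tau)$ lies on the frontier of $K_g$, by Proposition 4.1 and compactness of the frontier. The choice $r_g(0)=\mathbf 1$ is also on the frontier, and it is optimal because it has $L_0=0$.

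Thus $r_g(\tau)=c_{K_g}(t_g(\tau))$, where $t_g$ is nonincreasing and left-continuous with $t_g(0)=1$. Take $T_g$ from Proposition 4.3 with $W=K_g$. The set in (3) is a closed interval containing $0$, so
$$\{h\ge\tau\}=\{T_G\le t_G(\tau)\}\qquad\text{for all }\tau\in[0,1].$$
Hence $r(\tau;h)=r(\tau)$, and $h$ is universal. The two versions of $T_g$ give the two stated forms of $h$.

**Necessity.** Suppose that $k\ge3$, that all tolerances are positive, and that at least two are below $1$. We build an instance in which, as the threshold falls, one group's optimal point must move almost horizontally. That group's features will not permit such a move.

*Step 1: reduction to a box.* We will fix the group proportions and the class-conditional feature laws, which fixes the regions $Z_g$. All groups get the same base rate $p$. Write $K^p$ for the resulting set $K$. Its defining inequalities also make sense at $p=0$ and $p=1$, where PR coincides with FPR and TPR respectively.

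Take $p_*=0$ if $\varepsilon_{\rm TPR}<1$, and $p_*=1$ otherwise. Then the constraints of $K^{p_*}$ have the form
$$|x_g-x_{g'}|\le\varepsilon_0,\qquad|y_g-y_{g'}|\le\varepsilon_1,\qquad\text{with }\varepsilon_0,\varepsilon_1\in(0,1).$$
For $p,\tau\in(0,1)$, minimizing $L_\tau$ is equivalent to maximizing
$$V_\chi(r)=\sum_g\rho_g(y_g-\chi x_g),\qquad \chi=\frac{\tau(1-p)}{(1-\tau)p}.$$
For fixed $p$, the map $\tau\mapsto\chi$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$.

*Step 2: the regions.* Choose $0<v\le w<1$ with
$$w>\varepsilon_0,\qquad v<1-\varepsilon_1,\qquad w-v<\min(\varepsilon_0,\varepsilon_1).$$
If $\varepsilon_0+\varepsilon_1<1$, take $v=w\in(\varepsilon_0,1-\varepsilon_1)$. Otherwise take $w$ just above $\varepsilon_0$ and $v$ just below $1-\varepsilon_1$, which works because $\varepsilon_0+\varepsilon_1-1<\min(\varepsilon_0,\varepsilon_1)$. For $\eta>0$ put
$$A_1=(w-\varepsilon_0,\ v+\eta+\varepsilon_1),\qquad A_2=A_1+(\eta,0),$$
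$$B_1=(w,\ w+\eta),\qquad B_2=B_1+(\eta,\eta),\qquad C=(v,\ v+\eta).$$
Fix $\eta$ so small that all five points lie in $(0,1)^2$ and $w+\eta-v\le\min(\varepsilon_0,\varepsilon_1)$. Then, for $i=1,2$,
$$x(A_i)\le x(C)\le x(B_i)=x(A_i)+\varepsilon_0,\qquad y(C)\le y(B_i)\le y(A_i)=y(C)+\varepsilon_1.\tag{7}$$

We describe each feature value by the pair of its probabilities given $Y=0$ and given $Y=1$.

* Group 1 has two values, $(\eta',1-\eta')$ and $(1-\eta',\eta')$. Fix $\eta'>0$ so small that the parallelogram $Z_1$ contains $A_1$ and $A_2$. Both values have positive probability given $Y=1$, so $(\eta,0)\notin Z_1$.
* Group 2 has three values, $B_1$, $(\eta,\eta)$ and $\mathbf 1-B_2$. Their likelihood ratios are respectively above, equal to and below $1$.
* Each group $g\ge3$ has two values, $C$ and $\mathbf 1-C$. Their likelihood ratios are above and below $1$.

By (7), $r^{(i)}=(A_i,B_i,C,\dots,C)$ lies in $K^{p_*}$.

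*Step 3: the optimizers.* Choose $\chi_1>1>\chi_2$ close to $1$. Then $y-\chi_ix$ is maximized uniquely by $B_i$ on $Z_2$, and uniquely by $C$ on $Z_g$ for $g\ge3$. Every $r\in K^{p_*}$ satisfies
$$y_1-\chi_ix_1\le(y_3+\varepsilon_1)-\chi_i(x_2-\varepsilon_0).\tag{8}$$
Substituting (8) into $V_{\chi_i}$ gives an upper bound that is a sum of affine functions of $r_2,\dots,r_k$ separately.

Give groups $2,\dots,k$ equal proportions, and let $\rho_1>0$ be small. A unique maximizing vertex of a polygon remains the unique maximizer under small changes of the linear objective. So the upper bound is maximized only at $(B_i,C,\dots,C)$. Equality in (8) then forces $r_1=A_i$. Thus $r^{(i)}$ is the unique maximizer of $V_{\chi_i}$ on $K^{p_*}$.

*Step 4: the contradiction.* Let $p\to p_*$ within $(0,1)$. Every limit point of elements of $K^p$ lies in $K^{p_*}$. Conversely, if $r\in K^{p_*}$ and $0<s<1$, then $sr\in K^p$ for $p$ near $p_*$, because $\varepsilon_{\rm PR}>0$. By compactness, any maximizers of $V_{\chi_i}$ on $K^p$ therefore converge to $r^{(i)}$.

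Suppose that a universal regressor $h$ existed for each $p$ in a sequence tending to $p_*$. Let $\tau_1>\tau_2$ be the thresholds corresponding to $\chi_1,\chi_2$. The difference $r_1(\tau_2;h)-r_1(\tau_1;h)$ is the operating point of $\mathbb 1\{\tau_2\le h<\tau_1\}$ in group 1, so it lies in $Z_1$. It converges to $A_2-A_1=(\eta,0)$, which is outside the closed set $Z_1$. Hence no universal regressor exists for $p$ sufficiently near $p_*$. ∎

### B.6 Proof of Theorem 4.2

On the variables $(X,G,\xi)$, the law $P_g^\gamma$ has density $\omega_g(f)\mathbb 1\{G=g\}$. By Assumption 2.1, $0<f<1$ almost surely, so this law is equivalent to the law given $G=g$. Under $P_g^\gamma$, the rank $F_g(f)$ is uniform and $q_g(F_g(f))=f$ almost surely. In particular, $h_\lambda$ is defined almost surely. It lies between $f$ and $z(F_G(f))$, and hence in $[0,1]$.

*The quantiles of $h_\lambda$.* Put $v=(q_a-q_b)/(w_a+w_b)$, so that $z=q_a-w_av=q_b+w_bv$. Let $v_\lambda$ be $v$ clipped to $[-\lambda,\lambda]$. In group $g$ we have $h_\lambda=H_g(F_g(f))$, where
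$$H_a=q_a-w_av_\lambda,\qquad H_b=q_b+w_bv_\lambda .$$
Since $0\le z\le1$, we can also write
$$H_g=\operatorname{median}\big\{\max(q_g-\lambda w_g,0),\ z,\ \min(q_g+\lambda w_g,1)\big\}.$$
The function $z$ is nondecreasing, by its explicit forms in Section 4.3.

The affine maps $s\mapsto s\pm\lambda\omega_g(s)$ are nondecreasing, with two possible exceptions. For TPR, $s(1-\lambda/\pi_{g1})$ may decrease, but it is then at most $0$ on $[0,1]$. For FPR, $1-(1-s)(1-\lambda/\pi_{g0})$ may decrease, but it is then at least $1$. So all three arguments of the median are nondecreasing. Hence $H_g$ is nondecreasing, and it agrees almost everywhere with the quantile function of $h_\lambda$ under $P_g^\gamma$.

Now $H_a-H_b=(w_a+w_b)(v-v_\lambda)$, and (2) gives the stated formula. Its integrand is continuous, convex and nonincreasing in $\lambda$. It vanishes at $\lambda=1$, because $w_g$ is at least $1$, $q_g$ or $1-q_g$ in the three respective cases, so that $|q_a-q_b|\le w_a+w_b$.

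*A lower bound for every regressor.* Let $h$ have quantile functions $Q_g$ under $P_g^\gamma$. We have
$$\mathcal R(h)=\sum_g\mathbb E_{P_g^\gamma}\big[(h-f)^2/\omega_g(f)\big],\qquad \mathbb E_{P_g^\gamma}[1/\omega_g(f)]=\rho_g<\infty .$$
Up to a positive factor and bounded terms that depend on only one of $h$ and $f$, the first integrand is
$$-2h\cdot f\ \ (\mathrm{PR}),\qquad h^2\cdot\frac1f\ \ (\mathrm{TPR}),\qquad(1-h)^2\cdot\frac1{1-f}\ \ (\mathrm{FPR}).$$
Each is a bounded monotone function of $h$ times an integrable, oppositely monotone function of $f$. By the Hardy–Littlewood rearrangement inequality, for given marginals its expectation is smallest when $h$ and $f$ are comonotone. Together with (2), this gives
$$\mathcal R(h)+2\lambda\,\mathcal U_\gamma(h)\ge\int_0^1\Big[\frac{(Q_a-q_a)^2}{w_a}+\frac{(Q_b-q_b)^2}{w_b}+2\lambda|Q_a-Q_b|\Big]du,\tag{9}$$
with equality for $h=h_\lambda$.

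Fix $u$. Replacing $\lambda|Q_a-Q_b|$ by $v_\lambda(Q_a-Q_b)$ does not increase the integrand. The resulting quadratic is minimized at $(Q_a,Q_b)=(H_a,H_b)$. At that point the replacement changes nothing, because either $H_a=H_b$ or $v_\lambda=\lambda\operatorname{sign}(H_a-H_b)$. So $(H_a,H_b)$ minimizes the integrand of (9), and $h_\lambda$ minimizes $\mathcal R+2\lambda\,\mathcal U_\gamma$.

*Consequences.* For $\lambda>0$ this implies Pareto optimality. For $\lambda=0$, $h_0=f$ is almost surely the only regressor with zero risk. Given $c<\mathcal U_\gamma(f)$, continuity provides $\lambda$ with $\mathcal U_\gamma(h_\lambda)=c$. Then $\mathcal U_\gamma(h)\le c$ implies $\mathcal R(h)\ge\mathcal R(h_\lambda)$. For $c\ge\mathcal U_\gamma(f)$, take $\lambda=0$. ∎

### B.7 Proof of Theorem 5.1

*The empirical problem.* Each $\hat Z_g$ is a region. Its frontier vertices come from successively lower thresholds, so $\phi_{g,t}(s)$ is nondecreasing in $t$ and $s$. Propositions 4.1 and 4.2 apply to $\hat K$. As in B.5, $\hat r_g(\tau)$ is therefore nonincreasing and lies on the frontier of $\hat K_g$.

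By Lemma A.2, the rules $\Phi_{g,\tau}$ are monotone classifiers. They are nonincreasing and left-continuous in $\tau$, and $\Phi_{g,0}\equiv1$. Hence $\{\hat h\ge\tau\}=\{\xi\le\Phi_{G,\tau}(\tilde f)\}$, and this classifier has empirical operating points $\hat r(\tau)$.

*Running time.* The polytope $\hat K\subset\mathbb R^4$ is defined by $O(n)$ inequalities, so its vertices can be enumerated with polynomially many operations. Its projections are planar convex hulls of projected vertices. Each vertex has a cost that is affine in $\tau$, and $\hat r(\tau)$ is read off the lower envelope of these lines. Step 4 solves the tridiagonal systems (5).

*Concentration.* Consider ten estimates: the four distribution functions of $\tilde f$ given $(G,Y)$, in supremum norm; the two base rates; and the four $\pi_{gi}$. Each uses some number $N\ge n_*$ of samples. Conditionally on $N$, its error exceeds $s$ with probability at most $2e^{-2Ns^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality [15] or by Hoeffding's inequality. Take $s=\sqrt{\log(20/\beta)/(2N)}\le\kappa$. By a union bound, all ten errors are at most $\kappa$ with probability at least $1-\beta$. We work on this event.

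In each group, a monotone classifier is a mixture of strict and non-strict threshold rules. So, uniformly over monotone classifiers, the empirical and true values differ by at most:

* $\kappa$ for each false or true positive rate;
* $2\kappa$ for each positive rate, and hence $4\kappa$ for each gap;
* $\kappa+\frac12\sum_{g,i}|\hat\pi_{gi}-\pi_{gi}|\le3\kappa$ for each cost $L_\tau$.

*Conclusion.* The empirical gaps of $\mathbb 1\{\hat h\ge\tau\}$ are at most $\varepsilon_\gamma+4\kappa$, so its true gaps are at most $\varepsilon_\gamma+8\kappa$. A monotone $\varepsilon$-fair classifier has its empirical operating points in $\hat K$, so its empirical cost is at least that of $\hat r(\tau)$. Passing to true costs on both sides loses at most $6\kappa$.

Finally, suppose that $f$ is a nondecreasing function of $\tilde f$ in each group. By Theorem 4.1, the minimum of $L_\tau$ over $K$ is then attained by a monotone classifier, so the bound holds for all $r\in K$. ∎
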